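# A Chernoff–Savage Theorem for Normal Mixture QMLE with a Fixed Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the normal mixture quasi-maximum likelihood estimator (NM-QMLE) improves on the Gaussian QMLE when the number of components $K$ is fixed and the mixture is misspecified. For regression and autoregressive coefficients, we prove that it always does. For every $K\ge2$ and every innovation density with finite variance, the asymptotic variance is at most that of least squares, and it is strictly smaller unless the innovations are normal. The density need not be smooth or symmetric, and the best-fitting mixture need not be unique. The uncorrected likelihood ratio test also keeps its level. For tails of index $\nu<2$ and bounded regressors, the estimator remains asymptotically normal. It is equivalent to least squares with a fraction $1/\log_{K-1}n$ of the errors discarded, where $\log_j$ is the $j$-fold logarithm, so its rate is root-$n$ up to a power of $\log_{K-1}n$. In double autoregressive models with jointly estimated volatility, dominance holds for the autoregressive coefficients under symmetry. We show that it can fail for the volatility coefficients, and that it can fail by an arbitrary factor under skewness.

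*Keywords:* Asymptotic relative efficiency, Heavy-tailed, Misspecification, Normal mixture, Quasi-maximum likelihood estimation

## 1 Introduction

Gaussian quasi-maximum likelihood estimation (GQMLE) is the standard method for regressions, autoregressions and conditionally heteroscedastic models such as the double autoregressive (DAR) model of Ling (2007). It is consistent under moment conditions alone, but it is inefficient when the innovations are skewed or heavy-tailed. A fixed non-Gaussian working density gains efficiency at some distributions and loses it at others. It can also destroy consistency (Newey and Steigerwald, 1997).

A popular alternative is to fit a mixture of $K$ normal densities together with the parameters of interest. Phillips (1994) used this approach in regression, and Lee and Lee (2009) in GARCH models. Fiorentini and Sentana (2023) obtained consistency in structural vector autoregressions from the fact that a fitted normal mixture reproduces the first two moments. Amengual, Fiorentini and Sentana (2023) related its asymptotic variance to the semiparametric bound.

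Chen, Shi and Wang (2025) developed the method for DAR models. In their simulations, $K=2$ already beats GQMLE, and selecting $K$ from the data adds little. They therefore recommend a small fixed $K$. Their theory gives a sandwich covariance matrix under identification, nonsingularity and fourth-moment assumptions, but does not compare it with that of GQMLE.

However, at a fixed $K$ the mixture is misspecified for most innovation distributions, and to our knowledge no distribution-free comparison with GQMLE is available. Such guarantees are known for other procedures. Normal-scores rank methods are never less efficient than Gaussian methods (Chernoff and Savage, 1958; see Hallin, 1994, for time series). Adaptive estimators estimate the true score nonparametrically (Bickel, 1982; Kreiss, 1987). Feng, Kao, Xu and Samworth (2024) choose a convex loss by score matching, which minimizes the asymptotic variance directly. NM-QMLE chooses $3K-1$ parameters by Kullback–Leibler (KL) divergence, a criterion with no evident relation to that variance. Indeed, Feng et al. show that a KL projection can be far from variance-optimal.

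This paper makes three contributions. First, we prove that NM-QMLE has the Chernoff–Savage property for every $K\ge2$. The reason is that $K$-component mixtures are closed under the Ornstein–Uhlenbeck flow. The best mixture cannot improve along this flow, and this fact alone bounds the sandwich variance. The underlying heat equation is familiar as a cause of slow estimation of mixing measures (Ho and Nguyen, 2016). Here it restores the information equality under misspecification. To cover every density, we also show that near-ties between different best mixtures are asymptotically negligible.

Second, we derive the limit law under infinite variance, where no best mixture exists. Hennig (2004) showed that a remote outlier captures a component of a fitted mixture. We show that regularly varying tails capture $K-1$ components, on scales separated by successive logarithms. The remaining component performs trimmed least squares, and we determine the trimming fraction exactly.

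Third, we study the estimator of Chen, Shi and Wang (2025). For bounded innovation densities and a $K$ that does not overfit, we obtain its limit theory without their identification and nonsingularity assumptions. We prove dominance for the autoregressive coefficients of a symmetric process. Counterexamples show that this extends neither to the volatility coefficients nor to skewed innovations.

## 2 Methodology

### 2.1 Model Setup

Our main model is the dynamic regression
$$y_t=x_t^T\phi_0+\varepsilon_t,\qquad t=1,\dots,n,\tag{2.1}$$
where $x_t\in\mathbb R^p$ is predetermined and the $\varepsilon_t$ are i.i.d. with density $f$. The intercept is absorbed in $f$. This covers linear regression and the stationary AR($p$) model.

We also consider the DAR($p$) model
$$y_t=\sum_{j=1}^p\phi_jy_{t-j}+\eta_t\sqrt{h_t},\qquad h_t=\omega+\sum_{j=1}^p\alpha_jy_{t-j}^2,\tag{2.2}$$
and write $\beta=\alpha/\omega$ for the volatility ratios. If $\beta$ is known, dividing by $(1+\sum_j\beta_jy_{t-j}^2)^{1/2}$ turns (2.2) into (2.1) with bounded regressors.

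### 2.2 Normal Mixture Quasi-Maximum Likelihood Estimation

Let $N_{\mu,\sigma}$ be the normal density with mean $\mu$ and standard deviation $\sigma$. Fix $K\ge2$ and a floor $s>0$, which keeps the likelihood bounded. Set
$$\mathcal G=\Big\{\sum_{k=1}^Kp_kN_{\mu_k,\sigma_k}:\ p_k\ge0,\ \sum_kp_k=1,\ \mu_k\in\mathbb R,\ \sigma_k\ge s\Big\}.$$

In model (2.1), the NM-QMLE $(\hat\phi,\hat g)$ is any measurable global maximizer of $\sum_t\log g(y_t-x_t^T\phi)$ over $\Phi\times\mathcal G$. The case $K=1$ would be least squares with an intercept. Let $LR_n$ be twice the difference between this maximum and the maximum under $\phi=\phi_0$.

In model (2.2), the NM-QMLE maximizes
$$\sum_t\log\Big\{h_t^{-1/2}g\Big(h_t^{-1/2}\big(y_t-\textstyle\sum_j\phi_jy_{t-j}\big)\Big)\Big\}$$
over $(\phi,\omega,\alpha)\in\Theta$ and over the $g\in\mathcal G$ with mean zero and variance one. To ensure that a maximizer exists, we include the locally uniform limits of these $g$. Appendix D shows that the added limits are eventually not selected.

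For a mixture $g$, define the location and scale scores
$$\psi_g=-g'/g,\qquad \chi_g(x)=x\psi_g(x)-1.$$
With expectations taken under $f$, put
$$M(g)=E\log g,\qquad H(g)=E\psi_g',\qquad J(g)=E\psi_g^2,\qquad V(g)=J(g)/H(g)^2.$$
When $f$ has finite variance, $\mathcal T=\arg\max_{\mathcal G}M$ is the set of KL projections of $f$. We write $\hat H$ and $\hat J$ for the averages of $\psi_{\hat g}'$ and $\psi_{\hat g}^2$ over the residuals.

## 3 Asymptotic properties of NM-QMLE

We use the following assumptions. The first three concern model (2.1), and the last concerns model (2.2).

**Assumption A1.** For a filtration $(\mathcal F_t)$, $x_t$ is $\mathcal F_{t-1}$-measurable, and $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The sequence $(x_t,\varepsilon_t)$ is strictly stationary and ergodic, $E|x_t|^2<\infty$, and $\Sigma=\mathrm{Var}(x_t)$ is nonsingular. The set $\Phi$ is compact with $\phi_0$ in its interior.

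**Assumption A2.** The variance $\sigma_0^2$ of $f$ is finite, and $s<\sigma_0$.

**Assumption A3.** The regressors are bounded, and $\bar F(x)=P(|\varepsilon_t|>x)$ is regularly varying with index $-\nu$, where $0<\nu<2$.

**Assumption B.** The process (2.2) is strictly stationary and ergodic, and $\eta_t$ is independent of $(y_j)_{j<t}$. The density $f$ of $\eta_t$ is bounded, has mean zero and variance one, and is not a normal mixture with fewer than $K$ components. The set $\Theta\subset\mathbb R^p\times(0,\infty)^{p+1}$ is compact with the true parameter in its interior.

Under A1 and A2, least squares has asymptotic covariance $\sigma_0^2\Sigma^{-1}$.

**Theorem 1.** *Under A1 and A2, the set $\mathcal T$ is nonempty, $V_*=\max_{\mathcal T}V$ is attained, and the following hold.*

*(a) $V_*\le\sigma_0^2$, with equality if and only if $f$ is normal.*

*(b) We have*
$$\sqrt n\,\hat H\hat J^{-1/2}(\hat\phi-\phi_0)\xrightarrow{d}N(0,\Sigma^{-1}),\qquad \hat J/\hat H^2\le V_*+o_p(1).$$
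*If $V$ is constant on $\mathcal T$, then $\sqrt n(\hat\phi-\phi_0)\xrightarrow{d}N(0,V_*\Sigma^{-1})$.*

*(c) $(\hat H/\hat J)LR_n\xrightarrow{d}\chi^2_p$ and $\hat J/\hat H\le1+o_p(1)$. If $f$ is bounded, there is $s_0=s_0(f,K)>0$ such that, for $s\le s_0$, $\hat J/\hat H\xrightarrow{P}1$ and $LR_n\xrightarrow{d}\chi_p^2$.*

**Theorem 2.** *Under A1 and A3, define $T_n$ and $v_n$ by*
$$P(|\varepsilon_t|>T_n)=\frac1{\log_{K-1}n},\qquad v_n=E\big[\varepsilon_t^2\,1\{|\varepsilon_t|\le T_n\}\big].$$
*Then $v_n=(\log_{K-1}n)^{2/\nu-1+o(1)}$, and for every floor $s>0$,*
$$\sqrt{\frac n{v_n}}\,(\hat\phi-\phi_0)=\frac{\Sigma^{-1}}{\sqrt{nv_n}}\sum_{t=1}^n(x_t-\bar x)\,\varepsilon_t1\{|\varepsilon_t|\le T_n\}+o_p(1)\xrightarrow{d}N(0,\Sigma^{-1}).$$
*Moreover, $v_n\hat H\xrightarrow{P}1$, $v_n\hat J\xrightarrow{P}1$ and $LR_n\xrightarrow{d}\chi_p^2$.*

For the DAR model, let $\theta=(\phi^T,\beta^T)^T$. At the true parameter, put
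$$x_t=h_t^{-1/2}(y_{t-1},\dots,y_{t-p})^T,\qquad u_t=\frac{\omega_0}{2h_t}(y_{t-1}^2,\dots,y_{t-p}^2)^T.$$
Write $x_*=Ex_t$, $\Sigma=\mathrm{Var}(x_t)$, $\Omega=\mathrm{Var}(u_t)$ and $\Gamma=\mathrm{Cov}(x_t,u_t)$. With $H_{12}=E[\eta\psi_g'(\eta)]$ and $H_{22}=E[\eta\chi_g'(\eta)]$, define
$$A(g)=\begin{pmatrix}H\Sigma+x_*x_*^T&H_{12}\Gamma\\H_{12}\Gamma^T&H_{22}\Omega\end{pmatrix},\qquad B(g)=\begin{pmatrix}J\Sigma&E[\psi_g\chi_g]\Gamma\\E[\psi_g\chi_g]\Gamma^T&E[\chi_g^2]\Omega\end{pmatrix},$$
and $V_2(g)=E\chi_g^2/H_{22}^2$. The GQMLE has asymptotic covariance $(Ex_tx_t^T)^{-1}$ for $\phi$ and $\frac14(E\eta^4-1)\Omega^{-1}$ for $\beta$ (Ling, 2007, and the delta method).

**Theorem 3.** *Under Assumption B, with $s\le s_0(f,K)$, the following hold.*

*(a) The NM-QMLE of $(\phi,\omega,\alpha)$ is consistent, and $\hat g$ approaches $\mathcal T$ in probability.*

*(b) If $E\eta^4<\infty$, then $A$ and $B$ are positive definite on $\mathcal T$, and*
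$$\sqrt n(\hat\theta-\theta_0)=A(\hat g)^{-1}\Big\{B(\hat g)^{1/2}\zeta_n+\binom{x_*}{0}\frac1{\sqrt n}\sum_t\eta_t\Big\}+o_p(1).$$
*Here $\zeta_n\xrightarrow{d}N(0,I_{2p})$, and $\zeta_n$ is asymptotically independent of $(\hat g,n^{-1/2}\sum_t\eta_t)$.*

*(c) If in addition $(y_t)$ and $(-y_t)$ have the same law, then*
$$\sqrt{n/V(\hat g)}\,(\hat\phi-\phi_0)\xrightarrow{d}N(0,\Sigma^{-1}),\qquad\sqrt{n/V_2(\hat g)}\,(\hat\beta-\beta_0)\xrightarrow{d}N(0,\Omega^{-1}),$$
*and $V(\hat g)\le V_*+o_p(1)$ with $V_*<1$. Thus $\hat\phi$ is strictly more efficient than the GQMLE.*

**Theorem 4.** *Fix $K\ge2$. For each statement below, there is a DAR(1) process satisfying Assumption B, with innovations having moments of all orders, for which the statement holds at all small $s$.*

*(a) Given $\rho<4$: the process is symmetric, and $V_2(g)>\rho\,(E\eta^4-1)/4$ for all $g\in\mathcal T$.*

*(b) Given $\rho>1$: the GQMLE of $\phi$ has asymptotic variance at most $2$, while the NM-QMLE satisfies $\limsup_nP(\sqrt n|\hat\phi-\phi_0|\le\rho)\le1/\rho$.*

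**Remark 1.** Theorem 1 allows $\mathcal T$ to be infinite, the floor to bind, and the mixture to be overfitted. In particular, fitting $K$ components to normal errors costs nothing to first order. The information equality in part (c) concerns only $\phi$.

**Remark 2.** The trimming fraction in Theorem 2 does not depend on $\nu$, on the slowly varying factor, or on the balance of the two tails. Least squares has error of order $n^{1/\nu-1+o(1)}$ in this setting. A second component replaces the polynomial loss by a logarithmic one, and each further component takes one more logarithm. For standard Cauchy errors, $v_n\sim(4/\pi^2)\log_{K-1}n$.

**Remark 3.** The studentized statistic of Theorem 1(b) has the same limit under A2 and under A3. The user need not know which of the two holds.

## 4 Conclusion

For regression and autoregressive coefficients, a small fixed normal mixture is asymptotically never worse than the Gaussian likelihood. It is strictly better at every non-normal density with finite variance. With bounded regressors, it stays within an iterated logarithm of the root-$n$ rate for tails of index below two.

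When DAR volatility is estimated jointly, the guarantee survives for the autoregressive coefficients under symmetry. It fails in general because the scale score of a finite normal mixture grows quadratically, and skewness passes the resulting noise to $\hat\phi$. Our results concern global maximizers. We have not derived the limit law of the joint DAR estimator when $E\eta^4=\infty$.

## Appendix A. Lemmas

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\|w\|^2=Ew(\varepsilon)^2$.

Let $\bar{\mathcal G}$ be defined like $\mathcal G$, but with $\sum_kp_k\le1$. It is compact in the metric $d$ of locally uniform convergence, because along a subsequence each weighted component either converges or tends to zero. Derivatives then converge locally uniformly as well. Finite normal mixtures are identifiable (Teicher, 1963). Hence, if the limit has $K$ distinct components of positive weight, all parameters converge after relabeling.

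Write $z_k=(x-\mu_k)/\sigma_k$ and $\tau_k=p_kN_{\mu_k,\sigma_k}/g$. Then
$$\psi_g=\sum_k\tau_k\frac{z_k}{\sigma_k},\qquad\psi_g'=\sum_k\frac{\tau_k}{\sigma_k^2}-\sum_k\tau_k\Big(\frac{z_k}{\sigma_k}-\psi_g\Big)^2=\psi_g^2-\frac{g''}g.\tag{A.1}$$

Put $\tilde x_t=x_t-\bar x$ and $S_n(a)=n^{-1/2}\sum_t\tilde x_ta(\varepsilon_t)$.

We use two standard consequences of the ergodic theorem on compact parameter spaces. The first is the uniform law of large numbers for continuous functions with an integrable envelope. The second is Wald's theorem: for an upper semicontinuous criterion that is bounded above and has a finite population maximum, sample maximizers approach the set of population maximizers (van der Vaart, 1998, Theorem 5.14).

**Lemma 5.** *Suppose A2 holds.*

*(a) The set $\mathcal T$ is nonempty and compact. On a compact neighborhood $\mathcal N$ of $\mathcal T$ in $\bar{\mathcal G}$,*
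$$|\log g(x)|+\psi_g(x)^2+|\psi_g'(x)|\le C(1+x^2).\tag{A.2}$$
*In particular, $H$ and $J$ are continuous on $\mathcal N$.*

*(b) If $g\in\mathcal T$ has fewer than $K$ components, all with $\sigma_k>s$, then $f=g$.*

*(c) Every $g\in\mathcal T$ has mean $E\varepsilon$ and satisfies $E\psi_g=0$, $0<J(g)\le H(g)$ and $V(g)\le\sigma_0^2$. The last inequality is an equality if and only if $f$ is normal.*

*(d) If $f$ is bounded, there is $s_0>0$ such that, for $s\le s_0$, every component of every $g\in\mathcal T$ has $\sigma_k>s_0$. For these $s$, the set $\mathcal T$ does not depend on $s$, and its members have variance $\sigma_0^2$, $H=J$ and $E\chi_g=0$.*

**Proof.** (a) By Fatou's lemma, $M$ is upper semicontinuous on $\bar{\mathcal G}$, and it is finite at normal densities. Its maximizers therefore form a nonempty compact set. They have mass one, since normalizing increases $M$.

Take $\mathcal N=\{g:g(0)\ge c\}$ with $c$ small. For $g\in\mathcal N$, some $k$ has $p_kN_{\mu_k,\sigma_k}(0)\ge c/K$. This bounds $|\mu_k|/\sigma_k$ and gives $g(x)\ge\exp\{-C(1+x^2)\}$. By Jensen's inequality,
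$$\exp\Big(\tfrac12\sum_k\tau_kz_k^2\Big)\le\sum_k\tau_ke^{z_k^2/2}\le\frac1{s\,g(x)}.$$
Now (A.2) follows from (A.1). It justifies the differentiations under the expectation below.

(b) The mixture $(1-u)g+uN_{\mu,s}$ belongs to $\mathcal G$, and $N_{\mu,s}/g$ is bounded. Differentiating $M$ at $u=0$ gives
$$\kappa(\mu):=\int N_{\mu,s}\,f/g\le1\quad\text{for all }\mu.$$
Since all $\sigma_k>s$, we can write $g=\int N_{\mu,s}\,\pi(\mu)\,d\mu$ with a positive density $\pi$. Then $\int\kappa\pi=1$, so $\kappa\equiv1$ by continuity. Uniqueness of two-sided Laplace transforms gives $f/g=1$ almost everywhere.

(c) By translation, assume $E\varepsilon=0$. The class $\mathcal G$ is closed under translations and under the tilts $g\mapsto e^{ux}g/\int e^{ux}g$. The corresponding first-order conditions say that $E\psi_g=0$ and that $g$ has mean zero.

Adding $2u\ge0$ to every $\sigma_k^2$ gives a path in $\mathcal G$ with initial derivative $g''$. Hence $J-H=E(g''/g)\le0$. Also $J>0$, because $\psi_g$ is analytic and not identically zero.

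Now let $Y\sim g$ and $Z\sim N(0,1)$ be independent, and let $g_u$ be the density of
$$e^{-u}Y+\sigma_0\sqrt{1-e^{-2u}}\,Z,\qquad u\ge0.$$
Its component variances are convex combinations of $\sigma_k^2$ and $\sigma_0^2$, so $g_u\in\mathcal G$. It solves $\partial_ug_u=\sigma_0^2g_u''+(xg_u)'$. Since $M(g_u)\le M(g)$,
$$\sigma_0^2(J-H)+1-E[\varepsilon\psi_g(\varepsilon)]\le0.$$
By Cauchy–Schwarz, $E[\varepsilon\psi_g(\varepsilon)]\le\sigma_0\sqrt J$. Therefore
$$\sigma_0^2H\ \ge\ \sigma_0^2J+1-\sigma_0\sqrt J\ =\ \sigma_0\sqrt J+(\sigma_0\sqrt J-1)^2\ \ge\ \sigma_0\sqrt J,$$
which is $V\le\sigma_0^2$.

Equality forces $\psi_g(x)=x/\sigma_0^2$ for $f$-almost every $x$, and hence everywhere by analyticity. Then $g=N_{0,\sigma_0}$, and (b) gives $f=g$. Conversely, if $f$ is normal, then $\mathcal T=\{f\}$ and $V(f)=\sigma_0^2$.

(d) Let $g\in\mathcal T$ and $p_k>0$. Varying the weights gives $E\tau_k=p_k$, and increasing $\sigma_k$ gives $E[\tau_kz_k^2]\le p_k$. Thus $\tau_kf/p_k$ is a density bounded by $\sup f/p_k$ with variance at most $\sigma_k^2$. A density bounded by $b$ has variance at least $1/(12b^2)$, so
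$$p_k/\sigma_k\le\sqrt{12}\,\sup f.\tag{A.3}$$

Suppose the first claim fails. Then there are floors $s_j\to0$ and maximizers $g_j$ with a component whose standard deviation tends to zero. By (A.3), the $g_j$ are uniformly bounded. Along a subsequence they converge almost everywhere to a sub-probability normal mixture $g$ with fewer than $K$ components.

Fatou's lemma shows that $g$ is a maximizer for every small floor, so $f=g$ by (b). But then $g_j=f$ for large $j$, which contradicts identifiability. This proves the first claim, and hence that $\mathcal T$ does not depend on $s\le s_0$.

Since the floor is slack, the variance shift in (c), dilations, and tilts by $e^{ux^2}$ are allowed in both directions. They give $H=J$, $E\chi_g=0$, and the matching of second moments. ∎

**Lemma 6.** *Suppose A1 holds, and let $w\ge0$ with $\|w\|<\infty$. Let $\mathcal A$ be a class of functions $a$ with $|a|\le w$. Suppose each set $\{a>uw\}$ and $\{a<-uw\}$, $u>0$, is a union of at most $r$ intervals. Then*
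$$\sup_{a\in\mathcal A}|S_n(a)|\le r\|w\|\,O_p(1),$$
*where the $O_p(1)$ term is tight uniformly in $n$, $w$ and $\mathcal A$.*

**Proof.** Normalize so that $\|w\|=1$. We have
$$\sqrt n\,S_n(a)=\sum_tx_t\{a(\varepsilon_t)-Ea\}-\bar x\sum_t\{a(\varepsilon_t)-Ea\},\qquad a=\int_0^1w\,(1\{a>uw\}-1\{a<-uw\})\,du.$$
Stop each coordinate of $x_t$ just before its sum of squares exceeds a large multiple of $n$. It then suffices to show that $\sup_I|Y(I)|$ is uniformly tight, where $I$ ranges over intervals,
$$Y(I)=\sum_t\xi_t\{(w1_I)(\varepsilon_t)-E[w1_I]\},$$
and $\xi_t$ is predictable with $\sum_t\xi_t^2\le1$.

For disjoint intervals $I$ and $I'$, put $m=E[w^21_{I\cup I'}]$. We claim that
$$P\big(|Y(I)|\wedge|Y(I')|\ge\lambda\big)\le Cm^2/\lambda^4.\tag{A.4}$$
We may assume $m\le\lambda^2/64$. Call $t$ large if $\varepsilon_t\in I\cup I'$ and $|\xi_t|w(\varepsilon_t)>\lambda/8$. The conditional probabilities of being large sum to at most $64m/\lambda^2$. Two large indices therefore occur with probability at most $(64m/\lambda^2)^2$.

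Otherwise one of the two intervals, say $I$, has no large index. Then $Y(I)$ differs by at most $8m/\lambda\le\lambda/2$ from the martingale formed with the large values removed. That martingale has increments bounded by $b=\lambda/8$ and predictable variation at most $m$. By Freedman (1975), its absolute value reaches $\lambda'$ with probability at most $2\{em/(\lambda'b)\}^{\lambda'/b}$. At $\lambda'=\lambda/2$ this equals $2(16em/\lambda^2)^4$, which proves (A.4).

By Billingsley (1999, Theorem 10.1), if (A.4) holds for adjacent unions of cells of a finite partition, then the same bound, with $m=1$ and a universal constant, holds for the maximum over all such pairs. Since $EY(\mathbb R)^2\le1$, refining the partition bounds $\sup_x|Y((-\infty,x])|$, and hence $\sup_I|Y(I)|$. ∎

In every application, $a$ and $w$ are given by a fixed formula in $x$ and finitely many real parameters, using arithmetic, $\exp$, $\log$ and inequalities. The real exponential field is o-minimal (Wilkie, 1996). The interval condition therefore holds with $r$ depending only on the formula (van den Dries, 1998, Chapter 3).

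In particular, under A2, for random $g_n,\bar g_n\in\mathcal N$,
$$\sup_{g\in\mathcal N}|S_n(\psi_g)|=O_p(1),\qquad d(g_n,\bar g_n)\xrightarrow{P}0\ \Longrightarrow\ S_n(\psi_{g_n}-\psi_{\bar g_n})\xrightarrow{P}0.\tag{A.5}$$
For the second statement, take $w=\kappa+C(1+|x|)1\{|x|>1/\kappa\}$ and let $\kappa\to0$.

The next lemma rules out near-ties. It uses the antichain argument of Erdős (1945).

**Lemma 7.** *Suppose A2 holds, and let $\mathcal C\subset\bar{\mathcal G}$ be nonrandom. Let $\tilde g$ maximize $\ell(g)=\sum_t\log g(\varepsilon_t)$ over $\mathcal C$, and let $\hat g\in\mathcal C$ satisfy $\ell(\hat g)\ge\ell(\tilde g)-O_p(1)$. If both approach $\mathcal T$ in probability, then $d(\hat g,\tilde g)\xrightarrow{P}0$.*

**Proof.** Let $g_1\ne g_2$ belong to $\mathcal T$. The function $\log(g_1/g_2)$ is analytic and nonconstant, so it takes two different values on the support of $f$. Hence there are disjoint bounded intervals $I,I'$ of equal positive probability, neighborhoods $U_i$ of $g_i$, and $\delta>0$, such that
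$$\log\frac{g(x)}{g(x')}\ge\log\frac{\bar g(x)}{\bar g(x')}+\delta\qquad(g\in U_1,\ \bar g\in U_2,\ x\in I,\ x'\in I').$$

Generate each observation that falls in $I\cup I'$ by drawing one candidate from each interval and tossing a fair coin. Condition on everything except the coins. Their number $m$ tends to infinity in probability. Switching one coin from $I'$ to $I$ increases
$$D=\sup_{U_1\cap\mathcal C}\ell-\sup_{U_2\cap\mathcal C}\ell$$
by at least $\delta$. For fixed $R$, the event $\{|D|\le R\}$ is therefore a union of at most $2R/\delta+1$ antichains in $\{0,1\}^m$. By Sperner's theorem, its conditional probability is $O(m^{-1/2})$.

On the event $\{\hat g\in U_1,\tilde g\in U_2\}$, we have $|D|\le\ell(\tilde g)-\ell(\hat g)=O_p(1)$. The probability of this event thus tends to zero. Finitely many sets $U_1\times U_2$ cover the compact set of pairs in $\mathcal T^2$ at distance at least any given $\kappa>0$, and the lemma follows. ∎

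**Lemma 8.** *Suppose A1 holds. Let $\xi_t$ be predictable, centered, square integrable, and jointly stationary and ergodic with $\varepsilon_t$. Let $Ea=0$ and $\|a\|<\infty$. Let $E_n$ be events determined by the order statistics of $\varepsilon_1,\dots,\varepsilon_n$, with $\liminf P(E_n)>0$. Then, conditionally on $E_n$,*
$$n^{-1/2}\sum_t\xi_ta(\varepsilon_t)\xrightarrow{d}N\big(0,\mathrm{Var}\{\xi_ta(\varepsilon_t)\}\big).$$
*The same holds when $\xi_ta(\varepsilon_t)$ is replaced by a finite sum of such products.*

**Proof.** Let $\bar a_t=(n-t+1)^{-1}\sum_{j\ge t}a(\varepsilon_j)$, and enlarge each $\mathcal F_t$ by the order statistics. By exchangeability, $D_t=\xi_t\{a(\varepsilon_t)-\bar a_t\}$ is a martingale difference sequence for the enlarged filtration. It remains one conditionally on $E_n$.

Since $E\sum_t\xi_t^2\bar a_t^2=O(\log n)$, the average $n^{-1}\sum_tD_t^2$ converges in probability to the stated variance, and $n^{-1}E\max_tD_t^2\to0$. Both properties survive conditioning on $E_n$. The martingale central limit theorem (McLeish, 1974) therefore applies to $n^{-1/2}\sum_tD_t$.

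The remainder is
$$\sum_t\xi_t\bar a_t=\sum_jc_ja(\varepsilon_j),\qquad c_j=\sum_{t\le j}\frac{\xi_t}{n-t+1},$$
and $c_j$ is $\mathcal F_{j-1}$-measurable. We have $(Ec_j^2)^{1/2}\le C+C\log\{n/(n-j+1)\}$. Summation by parts and the mean ergodic theorem give $Ec_j^2\to0$ uniformly for $j\le(1-\kappa)n$, for each $\kappa>0$. The remainder thus has variance $o(n)$. The proof for finite sums is identical. ∎

The last lemma describes the fitted mixture under A3. Write
$$L_j=\log_jn,\qquad L=L_{K-1},\qquad T=T_n,\qquad v=v_n,\qquad\gamma=1/\nu-1/2.$$
Let $U(m)$ solve $\bar F(U(m))=1/m$, so that $U(m)=m^{1/\nu+o(1)}$. We use Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels, 1987, Section 1.5). The former gives $v\sim T^2/(2\gamma L)$.

Fix a bound $c_0$ on $|\tilde x_t^T(\phi-\phi_0)|$, and set $X=U(n/\log^2n)$ and $X'=U(n\log n)+c_0$. There are events $\mathcal E_n$, with probability tending to one, on which:

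- $\max_t|\varepsilon_t|\le U(n\log n)$;
- the empirical tail of $|\varepsilon_t|$ equals $(1+o(1))\bar F(x)$, uniformly over $\bar F(x)\ge n^{-1}\log n$ (Wellner, 1978).

Call $g$ *fitted* if it maximizes $\sum_t\log g(e_t)$ over $\mathcal G$ for some numbers $e_t$ with $|e_t-\varepsilon_t|\le c_0$.

**Lemma 9.** *Under A3, there is $\nu'\in[0,\nu)$ such that the following hold on $\mathcal E_n$, for large $n$, uniformly over fitted $g$, after relabeling the components.*

*(i) $\sigma_1^2\sim v$ and $\mu_1=o(\sqrt v)$.*

*(ii) Uniformly in $x\in\mathbb R$,*
$$\log\frac{\tau_1(x)}{1-\tau_1(x)}=\gamma L\Big(1-\frac{x^2}{T^2}\Big)+o(L)\Big(1+\frac{x^2}{T^2}\Big).$$

*(iii) For $|x|\le X'$,*
$$\Delta(x):=\sum_{k\ge2}\tau_k\frac{1+z_k^2}{\sigma_k^2}\le e^{-\gamma L/2}(1+|x|)^{\nu'}.$$

**Proof.** Let $P_n$ denote the average over the $e_t$. On $\mathcal E_n$, whenever $y\to\infty$ with $y=O(X)$,
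$$P_n(|e|>y)\sim\bar F(y),\qquad W(y):=P_n(e^2\wedge y^2)\sim\frac{2y^2\bar F(y)}{2-\nu},\qquad P_n(|e|\wedge y)=o\big(\sqrt{W(y)}\big).\tag{A.6}$$
The second relation follows by integrating the first. The third follows from $P_n(|e|\wedge y)\le R+\{W(y)P_n(|e|>R)\}^{1/2}$, with $R$ fixed and large.

Put
$$Q=-\log g,\qquad a_k=\log(\sqrt{2\pi}\,\sigma_k/p_k),\qquad q_k=a_k+z_k^2/2.$$
Then $a_k\ge\log\sigma_k\ge-C$, and $\min_kq_k-\log K\le Q\le\min_kq_k$.

*Step 1: an upper bound.* Define the thresholds $t_1=T$, $t_k=U(L\,L_{K-k})$ for $2\le k<K$, and $t_K=X'$. Consider the trial mixture with all means zero, $\sigma_1^2=v$, and
$$p_k=1/L,\qquad\sigma_k^2=L\,W(t_k)\qquad(k\ge2).$$
By (A.6) and the bound $W(X')\le W(X)+X'^2P_n(|e|>X)$, we have $a_k\le(\gamma+o(1))L_{K-k+1}$ for $k\ge2$.

Use $Q\le q_1$ on $\{|e|\le t_1\}$ and $Q\le q_k$ on $\{t_{k-1}<|e|\le t_k\}$. The contributions to $P_nQ$ are as follows.

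- The first region contributes at most $\frac12\log(2\pi v)+\frac12+o(1)$.
- The constant $a_2$ contributes at most $\gamma+o(1)$.
- Each $a_k$ with $k\ge3$, and each quadratic term with $k\ge2$, contributes $O(1/L)$.

Every fitted $g$ therefore satisfies
$$P_nQ\le\tfrac12\log(2\pi v)+1/\nu+o(1)=O(\log L).\tag{A.7}$$

*Step 2: separation of scales.* Let $y_0$ be a large constant, and let $y_0\le y\le X$. One of the $K+1$ disjoint intervals $(8^iy/2,\,4\cdot8^iy]$, $0\le i\le K$, contains no $|\mu_k|$. The corresponding annulus $\{8^iy<|x|\le2\cdot8^iy\}$ has $P_n$-mass at least $c\bar F(y)$. On this annulus,
$$|x-\mu_k|\ge(y+|\mu_k|)/4\quad\text{for every }k.\tag{A.8}$$
Since $Q\ge-C$, (A.7) shows that some observation in the annulus has $Q\le C\log L/\bar F(y)$. Hence some component $k$ satisfies
$$a_k\le\frac{C\log L}{\bar F(y)},\qquad\frac{(y+|\mu_k|)^2}{\sigma_k^2}\le\frac{C\log L}{\bar F(y)}.\tag{A.9}$$

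Apply this at $y=U(m_j)$, where $m_1=n/\log^2n$ and $m_j=L_{j-1}/(\log L)^2$ for $2\le j\le K$. We obtain components $k_1,\dots,k_K$ with
$$\log\sigma_{k_j}\ge(\gamma-o(1))L_j,\qquad|\mu_{k_j}|\le\sigma_{k_j}^D,\qquad D=1+1/\gamma.$$
For $j\ge2$ we also have $\log\sigma_{k_j}\le a_{k_j}=o(L_{j-1})$. These ranges for $\log\sigma_{k_j}$ are disjoint, so the $k_j$ are distinct and exhaust the components.

Label $k_K$ as component 1. Then $\sigma_1\to\infty$, $a_1=o(L)$, and $\log\sigma_k\ge(\gamma-o(1))L$ for $k\ge2$. In particular, there is a nonrandom $\Lambda\sim\gamma L$ with $\sum_{k\ge2}e^{-a_k}\le e^{-\Lambda}$.

*Step 3: the first component.* Put $q^*=q_1\wedge\Lambda$. Then
$$q^*-Q\le\log(1+e^{-|q_1-\Lambda|}).$$
Thus $P_nq^*=O(\log L)$, and Markov's inequality gives $P_n(q_1>\Lambda/2)\to0$. It follows that $P_n(q^*-Q)^+\to0$.

At least half of the $e_t$ lie in a fixed bounded interval, and one of these has $q_1(e_t)=O(\log L)$. Hence $\log\sigma_1$ and $\mu_1^2/\sigma_1^2$ are $O(\log L)$.

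Write $\sigma_1^2=\lambda v$ and $y^2=2\sigma_1^2(\Lambda-a_1)\sim\lambda T^2$. Then $y\to\infty$, $y\le L^C$ and $\mu_1=o(y)$. Expand the square on $\{|e|\le y-|\mu_1|\}$, and use the last part of (A.6) for the cross term. This gives
$$P_n\{(e-\mu_1)^2\wedge y^2\}\sim\mu_1^2+W(y).$$
Also $W(y)/(2\sigma_1^2)\sim\bar F(y)/\{\nu\bar F(T)\}$. Therefore
$$P_nq^*=\tfrac12\log(2\pi v)+\tfrac12\log\lambda-\log p_1+(1+o(1))\Big\{\frac{\mu_1^2}{2\sigma_1^2}+\frac{\bar F(y)}{\nu\bar F(T)}\Big\}.$$

Compare this with (A.7), using $P_nq^*\le P_nQ+o(1)$. The case $\lambda\to\infty$ is impossible. So is $\lambda\to0$, since Potter's bound then gives $\bar F(y)/\bar F(T)\ge c\lambda^{-\nu/4}$. Every limit point of $\lambda$ thus satisfies
$$\tfrac12\log\lambda+\lambda^{-\nu/2}/\nu\le1/\nu.$$
The left side has its unique minimum $1/\nu$ at $\lambda=1$. Hence $\lambda\to1$, $p_1\to1$ and $\mu_1/\sigma_1\to0$, which proves (i). The comparison also gives $P_n|Q-q^*|\to0$.

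*Step 4: the threshold.* By (i),
$$q_1(x)=\gamma Lx^2/T^2+o(L)(1+x^2/T^2).$$
The annulus of Step 2 with $y=2T$ has mass at least $c/L$. Since $P_n|Q-q^*|\to0$, it contains an observation at which $Q\le\Lambda+o(L)$.

At that observation $q_1\ge(4\gamma-o(1))L$, so some $k\ge2$ has $q_k\le\Lambda+o(L)$. Since $a_k\ge\Lambda$, (A.8) gives $a_k\sim\gamma L$ and $(T+|\mu_k|)^2/\sigma_k^2=o(L)$. Consequently, for all $x$,
$$\Lambda\le-\log\sum_{j\ge2}e^{-q_j(x)}\le q_k(x)\le\gamma L+o(L)(1+x^2/T^2).$$
Subtracting $q_1(x)$ proves (ii).

*Step 5: the other components.* Fix a small $\kappa>0$. Applying (A.9) with $y=(|x|\vee y_0)\wedge X$ gives
$$Q(x)\le\bar Q(x):=C\log L\,(1+|x|)^{\nu+\kappa},\qquad|x|\le X'.$$
For $|x|>X$, this uses $X'/X=n^{o(1)}$ and $X=n^{1/\nu+o(1)}$. Since $\tau_k\le\min\{1,Ce^{\bar Q-z_k^2/2}\}$, we obtain $\tau_k(1+|z_k|)^r\le C\bar Q^{r/2}$ for $r=2,3$.

Next, recall that $|\mu_k|\le\sigma_k^D$. Treating $|x|\le2\sigma_k^D$ and $|x|>2\sigma_k^D$ separately, we find
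$$\sigma_k^{-1}\le C(1+|x|)^{-1/D}+C|z_k|/(1+|x|).$$
In $\Delta$, bound one factor $\sigma_k^{-1}$ in this way, and bound the other by $e^{-(\gamma-o(1))L}$. This proves (iii) with
$$\nu'=\max\{0,\ \nu+\kappa-1/D,\ 3(\nu+\kappa)/2-1\}.$$
Since $\nu<2$, we have $\nu'<\nu$ for small $\kappa$. ∎

## Appendix B. Proof of Theorem 1

Part (a) follows from Lemma 5(a) and (c).

Write $b=\phi-\phi_0$. Conditioning on $x_t$ gives
$$E\log g(\varepsilon_t-x_t^Tb)=E\,M\big(g(\cdot-x_t^Tb)\big)\le\max M.$$
Equality requires $g(\cdot-x_t^Tb)\in\mathcal T$ almost surely. All members of $\mathcal T$ have the same mean, so $x_t^Tb$ is then constant, and $b=0$. Wald's theorem gives $\hat b\xrightarrow{P}0$ and $d(\hat g,\mathcal T)\xrightarrow{P}0$.

Translate $\hat g$ by $\bar x^T\hat b=o_p(1)$. Then $(\hat b,\hat g)$ maximizes
$$\ell_n(b,g)=\sum_t\log g(\varepsilon_t-\tilde x_t^Tb).$$
By Taylor's formula,
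$$\log g(\varepsilon-\delta)-\log g(\varepsilon)=\delta\psi_g(\varepsilon)-\delta^2R_g(\varepsilon,\delta),\qquad R_g(\varepsilon,\delta)=\int_0^1(1-u)\psi_g'(\varepsilon-u\delta)\,du.$$
On $\mathcal N$ we have $|R_g(\varepsilon,\delta)|\le C(1+\varepsilon^2)$ for all $\delta$. For $|\delta|\le1$, this follows from the bound on $\psi_g'$ in (A.2). For $|\delta|>1$, it follows from the bounds on $\log g$ and $\psi_g$.

The envelope $(1+|x_t|^2)(1+\varepsilon_t^2)$ is integrable by independence. The uniform law of large numbers therefore gives, uniformly over $g\in\mathcal N$ and $b$ in any shrinking neighborhood of zero,
$$\ell_n(b,g)-\ell_n(0,g)=\sqrt n\,b^TS_n(\psi_g)-\tfrac n2\,b^T\{H(g)\Sigma+o_p(1)\}b.\tag{B.1}$$
By Lemma 5, $H$ is bounded away from zero near $\mathcal T$. Since $\hat b$ maximizes $\ell_n(\cdot,\hat g)$, (A.5) and (B.1) yield
$$\sqrt n\,\hat b=H(\hat g)^{-1}\Sigma^{-1}S_n(\psi_{\hat g})+o_p(1),\qquad\ell_n(\hat b,\hat g)-\ell_n(0,\hat g)=O_p(1).\tag{B.2}$$

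Let $\tilde g$ be a maximizer of $\ell_n(0,\cdot)$, chosen as a function of the order statistics. It approaches $\mathcal T$ by Wald's theorem. By (B.2), $\ell_n(0,\hat g)\ge\ell_n(0,\tilde g)-O_p(1)$. Lemma 7 gives $d(\hat g,\tilde g)\xrightarrow{P}0$, so by (A.5) we may replace $\hat g$ by $\tilde g$ in the expansion of $\hat b$.

Take a finite net $g_1,\dots,g_m$ of $\mathcal T$. The event that $g_i$ is the first net point nearest to $\tilde g$ depends only on the order statistics. Along any subsequence on which its probability is bounded away from zero, Lemma 8 gives $J(g_i)^{-1/2}S_n(\psi_{g_i})\xrightarrow{d}N(0,\Sigma)$ conditionally on this event. Summing over $i$ and refining the net by means of (A.5), we obtain
$$J(\tilde g)^{-1/2}S_n(\psi_{\tilde g})\xrightarrow{d}N(0,\Sigma).\tag{B.3}$$
The uniform law of large numbers also gives $\hat H-H(\hat g)\xrightarrow{P}0$ and $\hat J-J(\hat g)\xrightarrow{P}0$. This proves (b).

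Finally,
$$\max_b\ell_n(b,\tilde g)-\ell_n(0,\tilde g)\ \le\ \tfrac12LR_n\ \le\ \ell_n(\hat b,\hat g)-\ell_n(0,\hat g).\tag{B.4}$$
Applying (B.1) to both bounds gives
$$LR_n=H(\tilde g)^{-1}S_n(\psi_{\tilde g})^T\Sigma^{-1}S_n(\psi_{\tilde g})+o_p(1).$$
Part (c) follows from (B.3) and Lemma 5(c) and (d). ∎

## Appendix C. Proof of Theorem 2

The order of $v$ follows from $v\sim T^2/(2\gamma L)$ and $T=L^{1/\nu+o(1)}$. Define $\ell_n$, $\hat g$ and $\tilde g$ as in Appendix B. Both mixtures are fitted in the sense of Lemma 9.

For any mixture, Cauchy–Schwarz and (A.1) give
$$\Big|\psi_g-\frac{\tau_1z_1}{\sigma_1}\Big|\le\sqrt\Delta,\qquad\Big|\psi_g'-\frac{\tau_1}{\sigma_1^2}\Big|\le2\tau_1(1-\tau_1)\frac{z_1^2}{\sigma_1^2}+3\Delta.$$
For the second bound, the variance term in (A.1) is at most the corresponding second moment about $\tau_1z_1/\sigma_1$.

Fix $\kappa\in(0,1/4)$, and let $I_\kappa=\{x:\ \big||x|-T\big|\le\kappa T\}$. On $\mathcal E_n$, Lemma 9 gives the following for fitted $g$ and large $n$:

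- $1-\tau_1\le e^{-c_\kappa L}$ when $|x|\le(1-\kappa)T$;
- $\tau_1\le e^{-c_\kappa Lx^2/T^2}$ when $|x|\ge(1+\kappa)T$;
- $z_1^2\le CL(1+x^2/T^2)$ everywhere.

Both $T$ and $v$ are at most polynomial in $L$. Combining these bounds with Lemma 9(i) and (iii), we find for $|x|\le X'$ that
$$\big|v\psi_g(x)-x1\{|x|\le T\}\big|\le w_\kappa(x):=\kappa\sqrt v\,(1+|x|)^{\nu'/2}+\kappa(|x|\wedge T)+3T\,1_{I_\kappa}(x),\tag{C.1}$$
$$|v\psi_g'(x)-1|\le\kappa(1+|x|)^{\nu'}+C\,1\{|x|>T/2\}+CL\,1_{I_\kappa}(x).\tag{C.2}$$
Here $C$ does not depend on $\kappa$.

Regular variation gives $P(\varepsilon\in I_{2\kappa})\le C\kappa/L$ for large $n$, and the same bound holds for the empirical measure on $\mathcal E_n$. Since $T^2/L=O(v)$ and $E|\varepsilon|^{\nu'}<\infty$, we have $\|w_\kappa\|^2\le C\kappa v$. Likewise, the averages of $w_\kappa^2/v$ and of the right side of (C.2) are at most $C\kappa+o_p(1)$, uniformly over points $e_t$ with $|e_t-\varepsilon_t|\le c_0$.

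Apply Lemma 6 to the functions $(v\psi_g(x)-x1\{|x|\le T\})1\{|x|\le X'\}$, for all $g\in\mathcal G$ that satisfy (C.1). Letting $\kappa\to0$ gives, uniformly over fitted $g$,
$$\sqrt v\,S_n(\psi_g)=Z_n+o_p(1),\qquad Z_n=\frac1{\sqrt{nv}}\sum_t\tilde x_t\,\varepsilon_t1\{|\varepsilon_t|\le T\}.$$
Put $u=\sqrt{n/v}\,b$. Taylor's formula and (C.2) now give
$$\ell_n(b,g)-\ell_n(0,g)=u^TZ_n-\tfrac12u^T\Sigma u+o_p(|u|+|u|^2),\tag{C.3}$$
uniformly over fitted $g$ and all $b\in\Phi-\phi_0$.

The truncated errors have mean $o(\sqrt v)$, by the argument used for (A.6). Centering them does not change $Z_n$. After centering, replacing $\bar x$ by $Ex_t$ changes $Z_n$ by $o_p(1)$. The result is a martingale whose increments are $O(\sqrt{L/n})$ and whose conditional covariance tends to $\Sigma$. Hence $Z_n\xrightarrow{d}N(0,\Sigma)$.

Maximizing (C.3) at $g=\hat g$ gives $\sqrt{n/v}\,\hat b=\Sigma^{-1}Z_n+o_p(1)$. By (B.4), $LR_n=Z_n^T\Sigma^{-1}Z_n+o_p(1)$. Averaging (C.2) over the residuals gives $v\hat H\xrightarrow{P}1$. Finally, (C.1) and the relation $P_n[e^21\{|e|\le T\}]\sim v$ give $v\hat J\xrightarrow{P}1$. ∎

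## Appendix D. Proof of Theorem 3

(a) We use the moment-matching idea of Fiorentini and Sentana (2023). By Lemma 5, each member of $\mathcal T$ has mean zero, variance one, and exactly $K$ distinct components, all above the floor. Moreover, $\mathcal T$ is the set of maximizers of $M$ among all sub-probability normal mixtures with at most $K$ components, with no floor.

Up to a term free of parameters, the quasi-log-likelihood is $\sum_t\log\{r_tg(r_t\eta_t+\delta_t)\}$, where
$$r_t=\sqrt{\frac{h_t(\omega_0,\alpha_0)}{h_t(\omega,\alpha)}},\qquad\delta_t=\frac{\sum_j(\phi_{0j}-\phi_j)y_{t-j}}{\sqrt{h_t(\omega,\alpha)}}.$$
The quantities $r_t$, $1/r_t$ and $\delta_t$ are bounded on $\Theta$, as are their first two parameter derivatives.

Conditionally on the past, the expected summand is at most $\max M$, with equality only if $r_tg(r_t\cdot+\delta_t)\in\mathcal T$. In that case $g$ has $K$ distinct components. As a limit of standardized mixtures whose parameters converge, $g$ is then itself standardized. Comparing means and variances gives $r_t=1$ and $\delta_t=0$ almost surely.

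Since $(y_{t-1},\dots,y_{t-p})$ has a density, these identities determine the parameter. Wald's theorem proves (a). With probability tending to one, $\hat g$ is a standardized mixture whose parameters lie in the interior of their ranges.

(b) *Positive definiteness.* Let $g\in\mathcal T$, and consider the normalized densities proportional to
$$\exp(c_1x+c_2x^2)\,e^{a_2}g(e^{a_2}x+a_1).$$
They belong to $\mathcal G$ for small $(a,c)$, so the Hessian of $M$ at zero is negative semidefinite. Its $(a,a)$ block is $-\mathbf H$, where
$$\mathbf H=\begin{pmatrix}H&H_{12}\\H_{12}&H_{22}\end{pmatrix}.$$
Its $(a,c)$ block is minus the derivative in $a$ of the first two moments, namely $\mathrm{diag}(1,2)$. In a semidefinite matrix, a null vector of a diagonal block is also annihilated by the off-diagonal block. Hence $\mathbf H$ is positive definite.

The matrices $\Sigma$ and $\Omega$ are nonsingular because the lag vector has a density. It follows that $A(g)$ is positive definite. The analytic functions $\psi_g$ and $\chi_g$ are linearly independent, since $\chi_g=c\psi_g$ fails at $x=c$. Thus $B(g)$ is positive definite as well.

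*Estimating equations.* Write $h_t(\beta)=\omega_0(1+\sum_j\beta_jy_{t-j}^2)$, and absorb the factor $\sqrt{\omega/\omega_0}$ into $g$. The mixture then has mean zero and a free variance $\mathrm{var}(g)$. This changes $\hat g$ by $o_p(1)$. Let $e_t(\theta)$, $x_t(\beta)$ and $u_t(\beta)$ be the resulting residuals and regressors, so that $\partial_\phi e_t=-x_t$ and $\partial_\beta e_t=-u_te_t$.

At the estimator, differentiation in $\phi$ and $\beta$ gives $\sum_tx_t\psi_g(e_t)=0$ and $\sum_tu_t\chi_g(e_t)=0$. Dilating $g$ gives $\sum_t\chi_g(e_t)=0$. Tilting $g$ by $e^{cx}$ and recentering it gives $\sum_te_t=\mathrm{var}(g)\sum_t\psi_g(e_t)$.

With tildes denoting centering by sample means, $(\hat\theta,\hat g)$ therefore solves
$$\Psi_n(\theta,g):=\frac1n\sum_t\binom{\tilde x_t\psi_g(e_t)+\bar x\,e_t/\mathrm{var}(g)}{\tilde u_t\chi_g(e_t)}=0.$$
By (A.2), the $\theta$-derivatives of the summands are bounded by $C(1+\eta_t^4)$. The uniform law of large numbers shows that $\partial_\theta\Psi_n(\theta,\hat g)=-A(\hat g)+o_p(1)$ along the segment from $\theta_0$ to $\hat\theta$. Here we use $E\psi_g=E\chi_g=0$ and $\mathrm{var}(g)=1$ on $\mathcal T$.

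Since $E\eta^4<\infty$, Lemma 6 also gives (A.5) for $\chi_g$ with regressors $u_t$. Hence
$$\sqrt n(\hat\theta-\theta_0)=A(\hat g)^{-1}\sqrt n\,\Psi_n(\theta_0,\hat g)+o_p(1)=O_p(1).$$

*Limit law.* Expand the quasi-log-likelihood in $\theta$ about $\hat\theta$, where its gradient vanishes. This shows that its value at $(\theta_0,\hat g)$ is within $O_p(1)$ of the maximum.

Let $\mathcal C$ consist of the mean-zero members of $\mathcal G$ in a small closed neighborhood of $\mathcal T$. This set is compact, and $(\theta_0,g)$ is admissible for every $g\in\mathcal C$. By Lemma 7, $\hat g$ is within $o_p(1)$ of a function $\tilde g$ of the order statistics of $\eta_1,\dots,\eta_n$. Define
$$\zeta_n=B(\tilde g)^{-1/2}\frac1{\sqrt n}\sum_t\binom{\tilde x_t\psi_{\tilde g}(\eta_t)}{\tilde u_t\chi_{\tilde g}(\eta_t)}.$$
The net argument for (B.3), with the Cramér–Wold device, gives $\zeta_n\xrightarrow{d}N(0,I_{2p})$. By Lemma 8, this also holds conditionally on any order-statistic events whose probabilities are bounded away from zero. Both $\tilde g$ and $\sum_t\eta_t$ are functions of the order statistics, so (b) follows.

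(c) Under symmetry, $x_*=0$ and $\Gamma=0$, so $A$ and $B$ are block diagonal. The two limits follow from (b). Assumption B excludes a normal $f$, so $V_*<1$ by Lemma 5(c). ∎

## Appendix E. Proof of Theorem 4

Let $g_0$ be a mean-zero normal mixture with $K$ distinct components, and put
$$f_j=(1-j^{-3})g_0+j^{-3}N_{0,j}.$$
The variance of $f_j$ tends to that of $g_0$, and its fourth moment is $3j+O(1)$. For large $j$, the standardized version of $f_j$ meets the density conditions of Assumption B. Let $g_j$ be any KL projection of $f_j$, with a floor as in Lemma 5(d).

The $f_j$ are uniformly bounded, so by (A.3) the $g_j$ are too. Hence
$$(1-j^{-3})\int g_0\log g_j+Cj^{-3}\ \ge\ \int f_j\log g_j\ \ge\ \int f_j\log g_0\ \to\ \int g_0\log g_0.$$
As in Lemma 5(d), every subsequence of $(g_j)$ has a further subsequence that converges almost everywhere. By Fatou's lemma and the positivity of the KL divergence, the limit is $g_0$. All parameters of $g_j$ therefore converge to those of $g_0$.

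By (A.1), $|\psi_{g_j}(x)|\le C(1+|x|)$ and
$$\chi_{g_j}(x)\ge(1-o(1))\,x^2/\bar\sigma^2-C(1+|x|),$$
where $\bar\sigma$ is the largest component standard deviation of $g_0$. Integration by parts shows that the term $j^{-3}N_{0,j}$ contributes $O(1/j)$ to each entry of $\mathbf H$. Let $\mathbf H_0$ be the value of $\mathbf H$ at $f=g=g_0$. Under $f_j$, we conclude that
$$\mathbf H(g_j)\to\mathbf H_0,\qquad J(g_j)=O(1),\qquad E\chi_{g_j}^2\ge(3-o(1))\,j/\bar\sigma^4.\tag{E.1}$$

We use the process $y_t=\eta_t\sqrt{1+\beta y_{t-1}^2}$ with $0<\beta<1$. The recursion is a contraction in $L^1$. It therefore has a unique stationary solution, which is ergodic and has $Ey_t^2=1/(1-\beta)$. The solution is symmetric when $\eta_t$ is.

(a) Take $g_0$ symmetric, with all $\sigma_k=1$ and $\sum_kp_k\mu_k^2=a^2$. Integration by parts and Jensen's inequality give
$$(\mathbf H_0)_{22}=\int\chi_{g_0}^2\,g_0\le\sum_kp_k\int\{x(x-\mu_k)-1\}^2N_{\mu_k,1}=2+a^2.$$
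Both $V_2$ and the kurtosis are invariant under rescaling. By (E.1),
$$\liminf_j\frac{V_2(g_j)}{(E\eta^4-1)/4}\ \ge\ \frac{4(1+a^2)^2}{(2+a^2)^2}.$$
The right side exceeds $\rho$ for large $a$, which proves (a).

(b) Choose weights, distinct means and variances such that
$$\sum_kp_k\mu_k=0,\qquad\sum_kp_k\mu_k^3\ne0,\qquad\sum_kp_k\mu_k/\sigma_k^2\ne0.$$
Multiply all the means by a large factor. The overlap of the components is then exponentially small, so
$$(\mathbf H_0)_{12}=\int x\psi_{g_0}^2\,g_0=\sum_kp_k\mu_k/\sigma_k^2+o(1)\ne0.$$
The third moment of $g_0$ is also nonzero. Fix such a $g_0$ and standardize it.

In our process, $u_t=x_t^2/2$. With innovation density $g_0$, the moment $Ey_t^4$ stays bounded as $\beta\to0$. Hence $Ex_t^2\to1$ and $\Gamma\to E\eta^3/2\ne0$. Fix $\beta$ so that $Ex_t^2>1/2$ and $\Gamma\ne0$.

Now use the standardized $f_j$ as innovation densities. The stationary laws are tight, since their second moments are equal. Every weak limit is invariant for the recursion driven by $g_0$, so by uniqueness they converge to its stationary law. Both $x_t$ and $u_t$ are bounded continuous functions of $y_{t-1}$, so their moments converge. In particular, the GQMLE variance $1/Ex_t^2$ is eventually below $2$.

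By (E.1), $A(g_j)$ converges to a positive definite matrix with a nonzero off-diagonal entry. Also $B_{11}(g_j)=O(1)$, while $B_{22}(g_j)\to\infty$. Therefore
$$(A^{-1}BA^{-1})_{11}(g_j)\to\infty,$$
uniformly over the choice of the projections $g_j$. In the expansion of Theorem 3(b), this is the variance of the normal term in $\sqrt n(\hat\phi-\phi_0)$, given $\hat g$ and the remaining term. A normal variable with variance $\sigma^2$ lies in an interval of length $2\rho$ with probability at most $\rho/\sigma$. Taking $j$ large proves (b). ∎
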